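# A Short Proof of Posterior Consistency for Sparse Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Li and Zhou (2018) showed that the posterior of a sparse Bayesian neural network concentrates near the true density, with exponentially small error, even when the number of candidate connections far exceeds the sample size. The usual route to such a result has three parts: (i) covering the model space by small sets, (ii) separating each set from the truth by a test or a martingale, and (iii) bounding the prior mass near the truth. We give a proof that needs only a calculation of the third kind. The expected posterior density is symmetric in the true network and the sampled network, and Hölder's inequality bounds it by their Hellinger affinity and the prior masses of small balls around them. One Gaussian estimate controls both balls. The proof is self-contained and uses no test, sieve or covering. It yields the full theorem under weaker conditions, with an explicit exponent and a finite-sample bound.

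**Keywords**

Bayesian Neural Network; Hellinger Distance; Hölder's Inequality; Posterior Consistency; Small-Ball Probability

## 1 Introduction

In genomic studies, a response often depends nonlinearly on a few among thousands of measured variables. Liang, Li and Zhou (2018), hereafter LLZ, model such data by a one-hidden-layer Bayesian neural network (BNN), whose prior selects a small set of connections and gives them Gaussian weights. Their main result, Theorem 1, says that the expected posterior probability of a Hellinger error above $\epsilon_n$ is at most $e^{-c_1n\epsilon_n^2}$. Their variable selection theory rests on it.

In this paper we prove that theorem directly. Let $L_*$ be the true density of the sample, $L_\beta$ its density under the weight vector $\beta$, and $m=\int L_\beta\,\pi(d\beta)$ its marginal density. The posterior density with respect to the prior is $L_\beta/m$, and its expectation is $\int L_*L_\beta/m$. The proof is based on the identity

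$$
\frac{L_*L_\beta}{m}=\Big(\sqrt{L_*L_\beta}\Big)^{1/2}\Big(\frac{L_*^3}{m^2}\Big)^{1/4}\Big(\frac{L_\beta^3}{m^2}\Big)^{1/4}. \tag{1}
$$

After Hölder's inequality, the first factor is exponentially small whenever $\beta$ is far from the truth. The other two are the same quantity evaluated at two networks, and the prior mass near each network bounds it. What remains is a Gaussian integral.

Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 describes the model and states the theorem and two lemmas. Section 4 is a brief discussion. The proofs are given in full in the Supplementary Material that follows it.

## 2 Posterior Convergence for High-Dimensional Nonlinear Systems

The standard approach is that of Ghosal, Ghosh and van der Vaart (2000). One truncates the parameter space to a sieve, bounds the prior mass outside it, and estimates its covering number. One then combines tests against the covering balls with a lower bound on the marginal likelihood. Jiang (2007) developed a version with exponential bounds for high-dimensional generalized linear models. LLZ obtain their theorem by adapting his conditions to networks; we rely here on the account in their Section 3.2, and have not consulted their supplement. Later work on networks, such as Polson and Ročková (2018), Sun, Song and Liang (2022) and Zhu et al. (2026), follows the same approach.

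A second approach replaces the covering number by a sum $\sum_j\pi(A_j)^{1/2}$ over a countable cover. It is due to Walker (2004) and Walker, Lijoi and Prünster (2007), who treat each set $A_j$ by a martingale argument. Related bounds were obtained by Zhang (2006) through upper brackets, by Xing (2008) through Hölder's inequality for likelihoods averaged over the sets, and by Jiang (2014) through minimax tests for convex sets. These give the shortest earlier routes to the theorem that we know. Each requires an argument that handles a whole set of alternatives at once, the construction of a cover, an estimate of the sum, and a prior mass bound at the truth. For networks, the cover must also allow for a Lipschitz constant that grows with the weights. The recent theory of Mildner (2026) avoids tests, but assumes a sieve and deviation bounds on shells.

If the likelihood is raised to a power below one, prior mass at the truth suffices (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Castillo and Egels (2025) and Nguyen, Westerhout and Arbel (2026) use this for networks. That argument is short, but it concerns a different posterior from the one studied by LLZ.

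From this last line of work we take the idea of integrating the Hellinger affinity against the prior, one parameter value at a time. Our bound on $\int L^3/m^2$ is a standard use of Jensen's inequality, as in Jiang (2014, display (15)). Prior averages of divergences between $L_\beta$ and $m$ were bounded through local prior mass by Haussler and Opper (1997) and by Chen, Guntuboyina and Zhang (2016), in studies of Bayes risk. The step we have not found in earlier work is the symmetric use of (1), which makes such a bound sufficient for the ordinary posterior at a fixed truth.

## 3 Bayesian Feed-forward Neural Networks

### 3.1 Feed-forward Neural Networks

The input $x=(x_0,\dots,x_P)$ has distribution $\nu_x$, with $x_0=1$ and $|x_i|\le1$ for all $i$. A network with $H$ hidden units and shortcut connections computes

$$
\mu_\beta(x)=\sum_{i=0}^P w_{io}x_i+\sum_{j=1}^H w_{jo}\tanh(s_j),\qquad s_j=\sum_{i=0}^P w_{ij}x_i .
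$$

The vector $\beta$ lists all $K_n=(P+1)(H+1)+H$ weights, an absent connection having weight zero. Both $P$ and $H$ may depend on $n$. We write $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ for vector norms and $\|\cdot\|$ for the supremum norm over inputs.

If $b$ is another weight vector, with weights marked by primes, then

$$
\mu_\beta-\mu_b=\sum_i(w_{io}-w'_{io})x_i+\sum_j(w_{jo}-w'_{jo})\tanh s_j+\sum_jw'_{jo}(\tanh s_j-\tanh s'_j).
$$

Since $\tanh$ is bounded by 1 and is 1-Lipschitz,

$$
\|\mu_\beta-\mu_b\|\le\max(1,|b|_\infty)\,|\beta-b|_1. \tag{2}
$$

Given $x$, the response has density $f(y|\mu_\beta(x))$ with respect to a measure $\nu_y$, where

$$
f(y|u)=\exp\{ayu-G(u)+C(y)\},\qquad 0\le G''(u)\le\kappa\quad(u\in\mathbb R). \tag{3}
$$

This includes both models of LLZ. Normal regression with known variance has $a=\kappa=1/\sigma^2$ and $G(u)=u^2/(2\sigma^2)$. Logistic regression has $a=1$, $G(u)=\log(1+e^u)$ and $\kappa=1/4$.

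The data $D^n$ are $n$ independent copies of $(x,y)$, generated with regression function $\mu^*=\mu_{\beta^*}$. Probability and expectation under their law are denoted by $P^*$ and $E^*$. For $p=f(y|\mu_\beta(x))$ and $p^*=f(y|\mu^*(x))$, the Hellinger distance is given by

$$
d(p,p^*)^2=\iint(\sqrt p-\sqrt{p^*})^2\,\nu_y(dy)\,\nu_x(dx).
$$

### 3.2 Posterior Consistency

A structure $\gamma$ is a subset of the $K_n$ connections. Let $\mathcal G$ be the family of structures regarded as valid networks; it may be arbitrary. Given integers $1\le r_n\le\bar r_n<K_n$, put $\lambda_n=r_n/K_n$ and $\Gamma=\{\gamma\in\mathcal G:1\le|\gamma|\le\bar r_n\}$. The prior of LLZ is

$$
\pi(\gamma)\propto\lambda_n^{|\gamma|}(1-\lambda_n)^{K_n-|\gamma|}\quad(\gamma\in\Gamma),\qquad \beta_\gamma\mid\gamma\sim N(0,V_\gamma), \tag{4}
$$

with zero weights outside $\gamma$. Let $ch_1$ denote the largest eigenvalue. With $\gamma$ ranging over $\Gamma$, define

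$$
\Delta(r_n)=\inf_{|\gamma|=r_n}\sum_{j\notin\gamma}|\beta_j^*|,\qquad B(r_n)=\sup_{|\gamma|=r_n}ch_1(V_\gamma^{-1}),\qquad \tilde B_n=\sup_{|\gamma|\le\bar r_n}ch_1(V_\gamma).
$$

The notation $a_n\prec b_n$ means $a_n/b_n\to0$.

**Theorem 1.** *Consider the prior (4), and suppose that $M=\sup_n|\beta^*|_1<\infty$. Suppose that $\epsilon_n\in(0,1]$ satisfies $n\epsilon_n^2\to\infty$ and*

$$
\bar r_n\log(1/\epsilon_n^2)\prec n\epsilon_n^2, \tag{C1}
$$

$$
\bar r_n\log K_n\prec n\epsilon_n^2, \tag{C2}
$$

$$
\bar r_n\log\Big(1+\sqrt{n\epsilon_n^2\tilde B_n}\Big)\prec n\epsilon_n^2, \tag{C3}
$$

$$
\Delta(r_n)\prec\epsilon_n, \tag{C4}
$$

$$
B(r_n)\prec n\epsilon_n^2. \tag{C5}
$$

*Then, for every $c_1\in(0,1/4)$, the following hold once $n$ is large enough:*

i. $P^*\big\{\pi[d(p,p^*)>\epsilon_n\mid D^n]\ge e^{-0.5c_1n\epsilon_n^2}\big\}\le e^{-0.5c_1n\epsilon_n^2}$;

ii. $E^*\pi[d(p,p^*)>\epsilon_n\mid D^n]\le e^{-c_1n\epsilon_n^2}$.

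**Remarks:**

1. This contains Theorem 1 of LLZ, which asserts (i) and (ii) for some $c_1>0$. Their assumption $\lim_n|\beta^*|_1<\infty$ gives $M<\infty$. Conditions (C1), (C2), (C3) and (C5) are their (7), (8), (9) and (13), and their (10) is part of the definition of the prior. Condition (C4) is weaker than their (12), which is $\Delta(r_n)\prec\epsilon_n/\bar r_n$. Their (11) and (14), and the monotonicity of $K_n$, are not used.

2. The activation function enters only through (2). The theorem therefore holds for the sigmoid as well, with the same proof.

3. LLZ do not define $\mathcal G$ explicitly, and their infimum in $\Delta(r_n)$ could also be read as running over all sets of $r_n$ connections, valid or not. That reading needs some assumption on $\mathcal G$, which could otherwise exclude a relevant input altogether. It is enough that $\mathcal G$ contain every nonempty structure with no *dangling* unit, meaning a hidden unit connected on one side only. Section S4 proves this.

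### 3.3 A Finite-Sample Bound

For $\delta>0$ and a bounded measurable function $g$ of the input, define the small-ball probability

$$
\rho_\delta(g)=\pi\{\beta:\|\mu_\beta-g\|\le\delta\}.
$$

In this subsection $n$ is fixed, and $\mu^*$ may be any bounded measurable function. Lemma 1 reduces posterior concentration to lower bounds on $\rho_\delta$.

**Lemma 1.** *For any prior on $\beta$ and any $\epsilon,\delta>0$, with the convention $0^{-1/2}=\infty$,*

$$
E^*\pi[d(p,p^*)>\epsilon\mid D^n]\le e^{-n\epsilon^2/4+3\kappa n\delta^2/2}\;\rho_\delta(\mu^*)^{-1/2}\int\rho_\delta(\mu_\beta)^{-1/2}\,\pi(d\beta).
$$

Lemma 2 supplies such a bound around every network that the prior (4) can produce.

**Lemma 2.** *Let $0<\delta\le1$ and $Q=30K_n^4(1+\tilde B_n)/\delta$. Let $b$ be supported on some $\gamma\in\Gamma$, with $b_\gamma=V_\gamma^{1/2}z$. If $\|g-\mu_b\|\le\delta/2$, then*

$$
\rho_\delta(g)\ge Q^{-\bar r_n}e^{-3|z|_2^2/4}.
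$$

Applying Lemma 2 to both small-ball probabilities in Lemma 1 gives the following bound, from which Theorem 1 follows by taking $\delta$ to be a small multiple of $\epsilon_n$.

**Corollary 1.** *Let $\delta$, $Q$, $b$ and $z$ be as in Lemma 2, and suppose that $\|\mu^*-\mu_b\|\le\delta/2$. Then, for every $\epsilon>0$,*

$$
E^*\pi[d(p,p^*)>\epsilon\mid D^n]\le(2Q)^{\bar r_n}\exp\Big\{-\frac{n\epsilon^2}{4}+\frac{3\kappa n\delta^2}{2}+\frac{3|z|_2^2}{8}\Big\}.
$$

## 4 Discussion

Prior mass at the truth does not in general ensure Hellinger consistency of the ordinary posterior, so some global property of the prior has to be used. Here it is the integral in Lemma 1. This integral is related to the sum of Walker (2004). If the sets $A_j$ partition the networks and have $\|\cdot\|$-diameter at most $\delta$, then $\rho_\delta(\mu_\beta)\ge\pi(A_j)$ on $A_j$, and so

$$
\int\rho_\delta(\mu_\beta)^{-1/2}\,\pi(d\beta)\le\sum_j\pi(A_j)^{1/2}.
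$$

Working with the integral saves two steps. The truth is compared with one alternative at a time, so no minimax theorem, martingale or bracket is needed to separate it from a set. Also, the integral is bounded by the prior mass calculation that the earlier routes already need at the truth, so no cover is constructed and large weights need no separate treatment.

We have not optimized the constants. As in the theorem of LLZ, the normal error variance is taken to be known. Their results on variable selection require a further identifiability condition and are not revisited here.

## Supplementary Material

We drop the subscript $n$ from $K_n$, $r_n$, $\bar r_n$ and $\tilde B_n$. Every interchange of integrals involves a nonnegative integrand and is justified by Tonelli's theorem.

### S1 Proof of Lemma 1

For a regression function $g$, let $L_g=\prod_{l=1}^nf(y^{(l)}|g(x^{(l)}))$. Write $L_\beta$ and $L_*$ when $g=\mu_\beta$ and $g=\mu^*$, and let $m=\int L_\beta\,\pi(d\beta)$. In both models $f$ is positive and bounded, so $0<m<\infty$. Integrals with no displayed measure are over the sample, with respect to $(\nu_x\times\nu_y)^n$.

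We first show that, whenever $\rho_\delta(g)>0$,

$$
\int\frac{L_g^3}{m^2}\le\frac{e^{3\kappa n\delta^2}}{\rho_\delta(g)^2}. \tag{5}
$$

Since $f(\cdot|u-2t)$ integrates to one, (3) gives

$$
\int\frac{f(y|u)^3}{f(y|u+t)^2}\,\nu_y(dy)=\exp\{G(u-2t)+2G(u+t)-3G(u)\}\le e^{3\kappa t^2}.
$$

The inequality is Taylor's formula at $u$: the linear terms cancel, and the remainders total at most $\frac\kappa2(4t^2+2t^2)$. Hence $\int L_g^3/L_\beta^2\le e^{3\kappa n\delta^2}$ for every $\beta$ in the set $U=\{\beta:\|\mu_\beta-g\|\le\delta\}$. Now $m\ge\rho_\delta(g)\int L_\beta\,\pi(d\beta|U)$, so Jensen's inequality gives

$$
m^{-2}\le\rho_\delta(g)^{-2}\int L_\beta^{-2}\,\pi(d\beta|U).
$$

Multiplying by $L_g^3$ and integrating over the sample proves (5).

Let $A=\{\beta:d(p,p^*)>\epsilon\}$. For $\beta\in A$, independence gives

$$
\int\sqrt{L_*L_\beta}=\big(1-d(p,p^*)^2/2\big)^n\le e^{-n\epsilon^2/2}. \tag{6}
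$$

By Bayes' formula, the identity (1), and Hölder's inequality with exponents $2,4,4$,

$$
\begin{aligned}
E^*\pi[A\mid D^n]&=\int_A\Big(\int\frac{L_*L_\beta}{m}\Big)\pi(d\beta)\\
&\le\int_A\Big(\int\sqrt{L_*L_\beta}\Big)^{1/2}\Big(\int\frac{L_*^3}{m^2}\Big)^{1/4}\Big(\int\frac{L_\beta^3}{m^2}\Big)^{1/4}\pi(d\beta).
\end{aligned}
$$

The lemma follows by applying (6) to the first factor and (5) to the other two. ∎

### S2 Proof of Lemma 2

Each member of $\Gamma$ is the set of entries of some sequence of $\bar r$ connections, so $|\Gamma|\le K^{\bar r}$. The odds $\lambda_n/(1-\lambda_n)=r/(K-r)$ lie in $[1/K,K]$, so $\pi(\gamma')\le K^{\bar r}\pi(\gamma)$ for all $\gamma'\in\Gamma$. Summing over $\gamma'$ gives $\pi(\gamma)\ge K^{-2\bar r}$.

Given $\gamma$, write $\beta_\gamma=V_\gamma^{1/2}Z$ with $Z$ standard normal, and put $S=1+\tilde B$. Then

$$
\max(1,|b|_\infty)\le\sqrt S\,(1+|z|_2),\qquad |\beta-b|_1\le K\sqrt S\,|Z-z|_\infty .
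$$

By (2), we have $\|\mu_\beta-\mu_b\|\le\delta/2$, and hence $\|\mu_\beta-g\|\le\delta$, whenever

$$
|Z-z|_\infty\le h,\qquad\text{where}\quad h=\frac{\delta}{2KS(1+|z|_2)}\le1.
$$

For $t\ge0$, every $u\in[t-h,t]$ satisfies $u^2\le t^2+1$. Since $\sqrt{2\pi e}<5$, this interval has standard normal probability at least $(h/5)e^{-t^2/2}$. By symmetry, $\Pr(|Z_i-z_i|\le h)\ge(h/5)e^{-z_i^2/2}$ for each coordinate $i$. The coordinates are independent and number at most $\bar r$, so

$$
\rho_\delta(g)\ge\pi(\gamma)\Big(\frac h5\Big)^{\bar r}e^{-|z|_2^2/2}\ge\Big(\frac{\delta}{10K^3S}\Big)^{\bar r}\frac{e^{-|z|_2^2/2}}{(1+|z|_2)^{\bar r}}.
$$

Finally, the inequalities $1+t\le Ke^{t/K}$, $1\le\bar r\le K$ and $t\le1+t^2/4$ give

$$
(1+|z|_2)^{\bar r}\le K^{\bar r}e^{|z|_2}\le(3K)^{\bar r}e^{|z|_2^2/4}.
$$

Substituting this into the previous display proves the lemma. ∎

### S3 Proofs of Corollary 1 and Theorem 1

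*Proof of Corollary 1.* Lemma 2 with $g=\mu^*$ gives $\rho_\delta(\mu^*)^{-1/2}\le Q^{\bar r/2}e^{3|z|_2^2/8}$. Next apply Lemma 2 at a draw $\beta_\gamma=V_\gamma^{1/2}Z$ from the prior, with $g=\mu_\beta$. Since $Ee^{3Z_1^2/8}=2$,

$$
\int\rho_\delta(\mu_\beta)^{-1/2}\,\pi(d\beta)\le Q^{\bar r/2}\sum_{\gamma\in\Gamma}\pi(\gamma)\,2^{|\gamma|}\le Q^{\bar r/2}\,2^{\bar r}.
$$

Insert both bounds in Lemma 1. ∎

*Proof of Theorem 1.* Fix $\eta\in(0,1]$ with $1/4-3\kappa\eta^2/2>c_1$, and set $\delta=\eta\epsilon_n$. Let $\gamma$ attain the infimum in $\Delta(r)$, and let $b$ equal $\beta^*$ on $\gamma$ and zero elsewhere. By (2) and (C4), for large $n$,

$$
\|\mu^*-\mu_b\|\le\max(1,M)\,\Delta(r)\le\delta/2 .
$$

The vector $z=V_\gamma^{-1/2}b_\gamma$ satisfies $|z|_2^2\le M^2B(r)\prec n\epsilon_n^2$ by (C5). Moreover,

$$
\bar r\log(2Q)=\bar r\log(60K^4/\eta)+\bar r\log(1/\epsilon_n)+\bar r\log(1+\tilde B)\prec n\epsilon_n^2 .
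$$

Here the first term is controlled by (C2), since $K\ge2$, and the second by (C1). The third is controlled by (C3), since $1+\tilde B\le\big(1+\sqrt{n\epsilon_n^2\tilde B}\big)^2$ once $n\epsilon_n^2\ge1$. Corollary 1 now gives

$$
E^*\pi[d(p,p^*)>\epsilon_n\mid D^n]\le\exp\Big\{-\Big(\frac14-\frac{3\kappa\eta^2}{2}-o(1)\Big)n\epsilon_n^2\Big\}.
$$

This proves (ii), and (i) follows by Markov's inequality. ∎

### S4 Proof of Remark 3

This section is needed only if the infimum in $\Delta(r)$ includes invalid structures. Let $\gamma$ attain that infimum, and let $b$ be the restriction of $\beta^*$ to $\gamma$. We construct a valid network with exactly $r$ connections that computes $\mu_b$.

First delete all connections of dangling units. The output is unchanged because $\tanh0=0$. Then, as long as $|\gamma|<r$, repeat the following step.

- If a shortcut, or an incoming connection of a hidden unit in use, is missing, add it with weight zero.
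- Otherwise, some hidden unit is unused, because $|\gamma|<K$, and the shortcut from $x_0=1$ is present with some weight $c$. Replace this shortcut by the two connections from $x_0$ through the unused unit to the output. Give them the weights $1$ and $c/\tanh1$ if $c\ne0$, and zero weights if $c=0$.

Each step increases $|\gamma|$ by one, preserves the output, and creates no dangling unit. The case $c\ne0$ occurs at most once, since the shortcut can only return with weight zero. We end with $\gamma\in\Gamma$ of size $r$ and a vector $b'$ supported on it, with $\mu_{b'}=\mu_b$ and $|b'|_1\le1+2M$. The proof of Theorem 1 applies to $b'$, with $|z|_2^2\le(1+2M)^2B(r)$. ∎
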